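# Joint Rates in Sample Size and Swarm Size for Convexified Graph Neural Networks under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexified graph neural networks (Cx-GNNs) replace non-convex training by a convex program in a kernel space. The generalization bound of Cohen and Agmon treats one layer at a time and deteriorates with the number $n$ of robots. We consider GNNs of fixed depth and filter order, with bounded inputs and filters, scalar outputs, an entire activation such as $\sin$, and normalized, possibly random, shift operators. For convex Lipschitz losses, one convex program trained on $m$ independent snapshots has expected excess risk $O(m^{-1/2})$ over the best such GNN, uniformly in $n$.

Our main result concerns convex losses that are averaged over the nodes and Lipschitz in both prediction and label. For these, the rate improves to $\tilde O(\sqrt{\rho/m})$, where $\rho$ measures the dependence within a snapshot. With a Lipschitz derivative it becomes $O(\rho/\sqrt m)$. For independent robots, each with bounded total influence on the labels, the two rates are $\tilde O(m^{-1/2}n^{-1/4})$ and $O((mn)^{-1/2})$. They hold on dense graphs and in any input dimension. We prove that, in the worst case over such losses and distributions, no learner improves them by more than logarithmic factors.

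## 1 Introduction

A GNN controller is shared by all robots of a swarm, so one snapshot of $n$ robots shows it $n$ situations. These situations are dependent. Graph filters mix the states of the robots, links depend on those states, and a centralized expert may use the whole swarm to label each robot. It is therefore unclear how much a snapshot is worth.

[Cohen and Agmon, 2021] introduced Cx-GNNs for this setting. For a Lipschitz loss $J$, their Theorem 1 bounds the excess risk at layer $\ell$ by

$$c\,\mathrm{Lip}(J)\,\tilde B_\ell\sqrt{\frac{\log(mF_\ell)\,\mathbb E\|K(\mathcal X_{\ell-1})\|_2}{m}}. \tag{1}$$

Here $F_\ell$ is the width, $K(\mathcal X_{\ell-1})$ is a kernel matrix, and $\tilde B_\ell$ is a sum with one term per eigenvalue of the shift operator. If these terms have constant size and the loss is normalized so that $\mathrm{Lip}(J)=n^{-1/2}$, then (1) has order $\sqrt{n\log m/m}$.

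We prove bounds that improve with $n$ under weak dependence. They hold for one convex program that represents all layers together. Like the original convexification, it requires a sufficiently regular activation, and we assume an entire one. For fixed depth, filter order and norm bounds, and with the normalizations of Section 3, the expected excess risks are as follows.

| Convex loss | Dependence level $\rho$ (Section 3.2) | Independent robots (Section 6) |
|---|---|---|
| Lipschitz in the output vector | $O(m^{-1/2})$ | $O(m^{-1/2})$ |
| Node average, Lipschitz in prediction and label | $\tilde O(\sqrt{\rho/m})$ | $\tilde O(m^{-1/2}n^{-1/4})$ |
| Node average, bounded derivative that is Lipschitz in both | $O(\rho/\sqrt m)$ | $O(m^{-1/2}n^{-1/2})$ |

The first row follows from known kernel and stability techniques, and the third from a refinement of them. Our main contribution is the second row, together with its lower bound. Smoothing the loss alone yields $(mn)^{-1/4}$, which gains nothing over $m^{-1/2}$ once $m\ge n$. We keep the full rate $m^{-1/2}$ and still gain $n^{-1/4}$, up to logarithms. Section 7 shows that the exponents in the last two rows are optimal in the worst case.

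## 2 Related Work

[Cohen and Agmon, 2021] build on the convexified convolutional networks of [Zhang et al., 2017]. [Cohen et al., 2026] extend the approach to message passing on varying graphs, with guarantees for two-layer models and layer-wise training for deeper ones. We use the recursive kernel of [Zhang et al., 2016], interleaved with graph aggregation as in [Du et al., 2019]. We claim no novelty for this construction.

[London et al., 2016] are closest to our statistical question. They obtain rates of order $(mn)^{-1/2}$, up to logarithms, for stable structured predictors on weakly dependent data. Their complexity terms grow with the number of parameters, which is infinite for a Cx-GNN. Our lower bound shows that this rate cannot hold independently of the dimension for all Lipschitz losses. [Ciliberto et al., 2019] obtain the rate $(mn)^{-1/4}$ for a different kernel estimator, assuming local labels, decaying correlations and a well-specified model.

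[Chen et al., 2026] analyze least squares for GNNs with bounded receptive fields, and [Keriven and Viegas, 2026] study learning from one large graph through transferability. [Wang et al., 2014] treat examples that share independent objects, and [Dagan et al., 2019] treat data under Dobrushin's condition. In our setting, every feature and label may depend on every robot, and the labels need not follow a GNN.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$ and $\imath=\sqrt{-1}$. The Euclidean or Hilbert norm is $\|\cdot\|$, and $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

## 3 GNNs – Background

A *snapshot* $Z=(S,\mathcal X,Y)$ consists of a graph shift operator $S\in\mathbb R^{n\times n}$, a graph signal $\mathcal X\in\mathbb R^{n\times F}$ with rows $\|x_i\|\le1$, and square-integrable labels $Y=(y_i)_{i\in[n]}$ in a Euclidean space. All three may be random. We assume that

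$$|S_{ij}|\le\bar S_{ij}\quad\text{for a fixed matrix }\bar S\text{ with row and column sums at most }1. \tag{2}$$

Any fixed shift operator satisfies (2) after rescaling. So does the adjacency matrix of a random subgraph of a fixed graph, divided by the maximum degree of the latter.

A GNN with $L$ layers and filter order $K$ computes

$$\mathcal X_0=\mathcal X,\qquad \mathcal X_\ell=\sigma\Big(\sum_{k=0}^K S^k\mathcal X_{\ell-1}H_{\ell k}\Big),\qquad \Phi(\mathcal X;S)=\mathcal X_L\in\mathbb R^n.$$

Let $h^{fg}_{\ell k}$ be the entry of $H_{\ell k}$ that connects input feature $g$ to output feature $f$. The class $\mathcal F_{\rm gnn}$ consists of the GNNs, of arbitrary hidden widths, such that for every $f$,

$$\sum_{k,g}(h^{fg}_{1k})^2\le R_1^2,\qquad \sum_{k,g}|h^{fg}_{\ell k}|\le R_\ell\quad(\ell\ge2). \tag{3}$$

Entrywise bounds on the taps, as in [Cohen and Agmon, 2021], imply (3) with adjusted radii.

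The activation $\sigma(u)=\sum_{j\ge0}a_ju^j$ is entire, so that

$$C_\sigma(s):=\Big(\sum_{j\ge0}2^{j+1}a_j^2s^{2j}\Big)^{1/2}$$

is finite for all $s\ge0$. This covers polynomials, $\sin$, $\mathrm{erf}$ and the smoothed hinge of [Zhang et al., 2017]. It does not cover $\tanh$ or ReLU.

### 3.1 Risk

The risk of a predictor is $\mathcal R(\Phi)=\mathbb E\,J(\Phi(\mathcal X;S),Y)$, where $\mathbb E|J(0,Y)|<\infty$. The training set consists of $m$ independent copies $Z_1,\dots,Z_m$ of $Z$. The expected excess risk of a learned predictor $\hat\Phi$ is

$$\mathcal E(\hat\Phi):=\mathbb E\,\mathcal R(\hat\Phi)-\inf_{\Phi\in\mathcal F_{\rm gnn}}\mathcal R(\Phi).$$

We call $J$ a *node average* if $J(u,Y)=\operatorname{avg}_iJ_0(u_i,y_i)$.

### 3.2 Dependence Within a Swarm

Write $Z$ as a function of independent latent variables $\xi=(\xi_1,\dots,\xi_N)$. They need not be observed or identically distributed. A superscript $(a)$ means that $\xi_a$ has been replaced by an independent copy. For a node-indexed family $u=(u_i)$, and for the shift operator, define the average influences

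$$I_a(u):=\operatorname{avg}_i\|u_i-u_i^{(a)}\|_{L^2},\qquad I_a(S):=\operatorname{avg}_i\Big\|\sum_j|S_{ij}-S^{(a)}_{ij}|\Big\|_{L^2}.$$

The *dependence level* of this representation is

$$\rho:=\Big(\sum_{a=1}^N\big(I_a(\mathcal X)+I_a(Y)+I_a(S)\big)^2\Big)^{1/2}. \tag{4}$$

Every distribution has a representation with $N=1$, which gives $\rho=O(1)$ for bounded labels. For the swarms of Section 6, $\rho=O(n^{-1/2})$.

## 4 End-to-End Convexification

### 4.1 The Feature Map

For $z$ in the unit ball of a Hilbert space, let $\psi(z)=\bigoplus_{j\ge0}2^{-(j+1)/2}z^{\otimes j}$. Then $\|\psi(z)\|\le1$ and $\langle\psi(z),\psi(z')\rangle=1/(2-\langle z,z'\rangle)$. The map $\psi$ is $\sqrt3$-Lipschitz, because $\|z^{\otimes j}-z'^{\otimes j}\|\le j\|z-z'\|$ and $\sum_jj^22^{-(j+1)}=3$. Define

$$\varphi_i^0=x_i,\qquad z_i^\ell=\frac1{\sqrt{K+1}}\bigoplus_{k=0}^K\sum_j[S^k]_{ij}\varphi_j^{\ell-1},\qquad \varphi_i^\ell=\psi(z_i^\ell). \tag{5}$$

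By (2), all these vectors have norm at most $1$. Put $\varphi_i=\varphi_i^L$. The Cx-GNN with parameter $w$ is $\Phi^w(\mathcal X;S)=(\langle w,\varphi_i\rangle)_{i\in[n]}$. Set

$$B_0=1,\qquad B_\ell=C_\sigma\big(\sqrt{K+1}\,R_\ell B_{\ell-1}\big),\qquad B=\max(1,B_L),$$

and $\Lambda=(K+1)(3(K+1))^{L/2}$. Neither $B$ nor $\Lambda$ depends on $n$, $m$, $F$ or the widths.

**Lemma 1.** *Every $\Phi\in\mathcal F_{\rm gnn}$ equals $\Phi^w$ for some $w$ with $\|w\|\le B$.*

*Proof.* We show by induction that each feature of layer $\ell$ has the form $\langle w,\varphi_i^\ell\rangle$ with $\|w\|\le B_\ell$.

Let feature $g$ of layer $\ell-1$ be $\langle w_g,\varphi_i^{\ell-1}\rangle$. For $\ell=1$, the $w_g$ form the standard basis. The pre-activation of feature $f$ is $\langle v,z_i^\ell\rangle$, where $v=\sqrt{K+1}\bigoplus_k\sum_gh^{fg}_{\ell k}w_g$. By (3), $\|v\|\le\sqrt{K+1}\,R_\ell B_{\ell-1}$. The vector $w=\bigoplus_j2^{(j+1)/2}a_jv^{\otimes j}$ satisfies $\langle w,\psi(z)\rangle=\sigma(\langle v,z\rangle)$ and $\|w\|=C_\sigma(\|v\|)\le B_\ell$. ∎

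The influences of the inputs control those of the features. Let

$$d_{ia}:=\|\varphi_i-\varphi_i^{(a)}\|+\|y_i-y_i^{(a)}\|,\qquad c_{ia}:=\|d_{ia}\|_{L^2},\qquad s_a:=\operatorname{avg}_ic_{ia}.$$

**Lemma 2.** $\sum_a\mathbb E(\operatorname{avg}_id_{ia})^2\le\sum_as_a^2\le\Lambda^2\rho^2$.

*Proof.* The first inequality is Minkowski's. If all $\|u_j\|\le1$, then

$$\|(Su)_i-(Su)_i^{(a)}\|\le\sum_j\bar S_{ij}\|u_j-u_j^{(a)}\|+\sum_j|S_{ij}-S_{ij}^{(a)}|.$$

The column sums in (2) give $I_a(Su)\le I_a(u)+I_a(S)$, and hence $I_a(S^ku)\le I_a(u)+kI_a(S)$. With $q=\sqrt{3(K+1)}$, definition (5) yields

$$I_a(\varphi^\ell)\le q\big(I_a(\varphi^{\ell-1})+\tfrac K2I_a(S)\big).$$

Since $q\ge2$ whenever $K\ge1$, the quantity $I_a(\varphi^\ell)+KI_a(S)$ grows by a factor of at most $q$ per layer. Therefore $s_a\le\Lambda(I_a(\mathcal X)+I_a(Y)+I_a(S))$. ∎

### 4.2 Learning All Layers at Once

Given $\lambda\ge0$, we solve

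$$\hat w\in\arg\min_{\|w\|\le B}\ \frac1m\sum_{t=1}^mJ\big(\Phi^w(\mathcal X_t;S_t),Y_t\big)+\frac\lambda2\|w\|^2. \tag{6}$$

Let $\varphi_{ti}$ be the feature of node $i$ in snapshot $t$. Projecting $w$ onto the span of these features preserves the training predictions and does not increase the norm. Thus, for convex $J$, (6) is a convex program in $mn$ variables.

> **Algorithm 1: Learning an End-to-End Cx-GNN**
>
> **Input:** Snapshots $Z_1,\dots,Z_m$, radius $B$, parameter $\lambda$.
>
> 1. For each pair $(S,\mathcal X),(S',\mathcal X')$ of training inputs, set $\mathcal K_0=\mathcal X\mathcal X'^\top$. For $\ell\in[L]$, obtain $\mathcal K_\ell$ by applying $s\mapsto1/(2-s)$ entrywise to $\frac1{K+1}\sum_kS^k\mathcal K_{\ell-1}(S'^k)^\top$.
> 2. Assemble the blocks $\mathcal K_L$ into the Gram matrix of the $\varphi_{ti}$.
> 3. Solve (6) over the span of the $\varphi_{ti}$.
>
> **Output:** The predictor $\hat\Phi=\Phi^{\hat w}$, evaluated by the recursion of step 1.

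### 4.3 Convergence Analysis

**Theorem 1.** *In the setting of Section 3, let $r>0$ satisfy $r\ge\Lambda\rho$, and let $\hat\Phi$ be the output of Algorithm 1.*

**(a)** *Let $J(\cdot,Y)$ be convex and $M/\sqrt n$-Lipschitz on $\mathbb R^n$. With $\lambda=2M/(B\sqrt m)$,*

$$\mathcal E(\hat\Phi)\le\frac{2MB}{\sqrt m}.$$

**(b)** *Let $J$ be a node average, where $J_0(u,y)$ is convex in $u$ and $M$-Lipschitz in each of $u$ and $y$. If $r\le1$, then with $\lambda=0$,*

$$\mathcal E(\hat\Phi)\le CMB\sqrt{\frac rm}\,\log^{3/2}\frac{em}r.$$

**(c)** *Let $J$ be a node average, where $J_0$ is convex in $u$. Suppose that, for $|u|\le B$, the derivative $\partial_uJ_0$ is bounded in absolute value by $M$ and is $\beta$-Lipschitz in each of $u$ and $y$. With $\lambda=(M+\beta B)r/(B\sqrt m)$,*

$$\mathcal E(\hat\Phi)\le B(M+\beta B)\frac r{\sqrt m}.$$

**Remark 1.** In (b), the algorithm uses neither $\rho$ nor the latent representation. Part (c) covers the squared loss with bounded labels. If there are several output features and the loss is a sum over them, the theorem applies to each feature and the bounds add.

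Parts (a) and (c) follow from the next lemma. It combines the stability of regularized minimization [Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010] with the coordinate-swapping argument behind the Efron–Stein inequality (cf. [Chatterjee, 2008]).

**Lemma 3.** *Let $\zeta$ have finitely many independent coordinates, and let $G(w,\zeta)$ be integrable in $\zeta$, and convex and Lipschitz in $w$ on $\{\|w\|\le B\}$. Let $\gamma_a$ be the Lipschitz constant of $G(\cdot,\zeta)-G(\cdot,\zeta^{(a)})$ on this ball, and suppose that $\sum_a\mathbb E\gamma_a^2\le\Gamma^2$. Let $\hat w(\zeta)$ minimize $G(w,\zeta)+\frac\lambda2\|w\|^2$ over the ball, with $\lambda=\Gamma/B>0$. Then $\bar G(w):=\mathbb EG(w,\zeta)$ satisfies*

$$\mathbb E\bar G(\hat w)\le\inf_{\|w\|\le B}\bar G(w)+B\Gamma.$$

*Proof.* Adding the strong convexity inequalities at the two minimizers gives $\lambda\|\hat w-\hat w^{(a)}\|^2\le\gamma_a\|\hat w-\hat w^{(a)}\|$. Hence $\|\hat w-\hat w^{(a)}\|\le\gamma_a/\lambda$.

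Let $\zeta'$ be the independent copy used for resampling, and set

$$\zeta^{[a]}=(\zeta_1',\dots,\zeta_a',\zeta_{a+1},\dots),\qquad D_a(w)=G(w,\zeta^{[a]})-G(w,\zeta^{[a-1]}).$$

Then $\mathbb E[\bar G(\hat w)-G(\hat w,\zeta)]=\sum_a\mathbb ED_a(\hat w)$. Exchanging $\zeta_a$ and $\zeta_a'$ changes $D_a$ to $-D_a$ and $\hat w$ to $\hat w^{(a)}$. The Lipschitz constant of $D_a$ has the law of $\gamma_a$. By Cauchy–Schwarz,

$$\mathbb ED_a(\hat w)=\tfrac12\mathbb E\big[D_a(\hat w)-D_a(\hat w^{(a)})\big]\le\frac{\mathbb E\gamma_a^2}{2\lambda}.$$

Optimality gives $\mathbb EG(\hat w,\zeta)\le\bar G(w)+\lambda B^2/2$ for every $w$ in the ball. The total error is at most $\Gamma^2/(2\lambda)+\lambda B^2/2=B\Gamma$. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to compete with all $\Phi^w$ with $\|w\|\le B$. Let $G$ be the empirical risk in (6).

For (a), take the snapshots as the coordinates of $\zeta$. The loss of a snapshot is $M$-Lipschitz in $w$, so each $\gamma_t\le2M/m$. Lemma 3 applies with $\Gamma=2M/\sqrt m$.

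For (c), take the $mN$ latent variables as the coordinates. The gradient of the loss of a snapshot is $\operatorname{avg}_i\partial_uJ_0(\langle w,\varphi_i\rangle,y_i)\varphi_i$. Since $B\ge1$, resampling $\xi_a$ changes it by at most $(M+\beta B)\operatorname{avg}_id_{ia}$. By Lemma 2, we may take $\Gamma=(M+\beta B)r/\sqrt m$.

For (b), replace $J_0(u,y)$ by $J_0(Bu,y)/(MB)$, which reduces the claim to $M=B=1$. Since $\hat w$ minimizes $G$, its expected excess risk is at most $\mathbb E\sup_{\|w\|\le1}(\bar G(w)-G(w,\zeta))$. Proposition 1 below bounds this quantity. ∎

## 5 Non-Smooth Losses

Throughout this section, $J_0$ is convex in $u$ and $1$-Lipschitz in each argument, and $\sum_as_a^2\le r^2$ with $0<r\le1$. Let $\mathcal T=(\xi^1,\dots,\xi^m)$ collect the latent vectors of the training snapshots. Put

$$f(w,\xi)=\operatorname{avg}_iJ_0(\langle w,\varphi_i\rangle,y_i),\qquad\mathcal L=\log(em/r).$$

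For any function $h(w,\xi)$, define

$$\mathrm{Dev}(h):=\mathbb E\sup_{\|w\|\le1}\Big(\mathbb Eh(w,\xi)-\frac1m\sum_th(w,\xi^t)\Big).$$

**Proposition 1.** $\mathrm{Dev}(f)\le C\sqrt{r/m}\,\mathcal L^{3/2}$.

We may assume that the features lie in $\mathbb R^D$. Indeed, the supremum is the increasing limit of suprema over finite-dimensional subspaces. Projecting the features onto such a subspace increases neither their norms nor their influences.

We split $f$ into a Gaussian smoothing and a residual. The smoothing is controlled by the influences. The residual is expanded into frequencies, in the spirit of [Barron, 1993], and each frequency is controlled by separating the local part of each feature from a small remainder.

Besides the Efron–Stein, Hoeffding and symmetrization inequalities [Boucheron et al., 2013], we use three facts.

**Change of measure** [Boucheron et al., 2013]. For probability measures $\pi$ and $\pi_0$,

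$$\int h\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log\int e^h\,d\pi_0. \tag{7}$$

**Finner's inequality** [Finner, 1992]. Let $h_j\ge0$ be functions of independent variables, each variable entering at most $b$ of them. Then

$$\mathbb E\prod_jh_j\le\prod_j(\mathbb Eh_j^b)^{1/b}. \tag{8}$$

If $0<b<1$, all $h_j$ are constant and (8) is trivial.

**An exponential Efron–Stein inequality** [Kuzborskij and Szepesvári, 2019, Lemma 1]. Let $h$ be a square-integrable function of independent variables $\zeta_1,\zeta_2,\dots$, and let $V(h)=\sum_a\mathbb E[(h-h^{(a)})^2\mid\zeta_1,\dots,\zeta_a]$. For all real $s$,

$$\mathbb E\exp\big(s(h-\mathbb Eh)-s^2V(h)/2\big)\le1. \tag{9}$$

### 5.1 The Smoothed Loss

For $0<\mu\le1$, let $f_\mu(w,\xi)=\mathbb E_gf(w+\mu g,\xi)$, where $g\sim\mathcal N(0,I_D)$. We use Gaussian posteriors, as in [Langford and Shawe-Taylor, 2002].

**Lemma 4.** $\mathrm{Dev}(f_\mu)\le\sqrt2\,r/(\mu\sqrt m)$.

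*Proof.* For $\theta\in\mathbb R^D$, let $h_\theta=-\sum_tf(\theta,\xi^t)$, a function of $mN$ independent variables. Resampling the $a$th variable of a snapshot changes $h_\theta$ by at most

$$\operatorname{avg}_i\big(|\langle\theta,\varphi_i-\varphi_i^{(a)}\rangle|+\|y_i-y_i^{(a)}\|\big),$$

evaluated at that snapshot. Under $\theta\sim\mathcal N(w,\mu^2I)$ with $\|w\|\le1$, this expression has $L^2$ norm at most $\sqrt2\operatorname{avg}_id_{ia}$. Hence $\mathbb E_\theta V(h_\theta)\le\bar V$, where $\bar V$ does not depend on $w$ and $\mathbb E\bar V\le2mr^2$.

Fix $s>0$. Let $\Xi$ be the integral of $\exp(s(h_\theta-\mathbb Eh_\theta)-s^2V(h_\theta)/2)$ over $\theta\sim\mathcal N(0,\mu^2I)$. By (9) and Jensen's inequality, $\mathbb E\log\Xi\le0$. By (7), simultaneously for all $\|w\|\le1$,

$$s\sum_t\big(\mathbb Ef_\mu(w,\xi)-f_\mu(w,\xi^t)\big)\le\frac{s^2\bar V}2+\frac1{2\mu^2}+\log\Xi.$$

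Thus $\mathrm{Dev}(f_\mu)\le sr^2+1/(2s\mu^2m)$. Optimizing over $s$ proves the claim. ∎

Bounding the residual only by $|f-f_\mu|\le\mu$ would give $\sqrt r\,m^{-1/4}$. We instead show that the residual also averages out over the snapshots.

### 5.2 Localizing the Features

We keep the influential variables of each node, as in junta approximation [Friedgut, 1998]. Define

$$A_i=\{a:c_{ia}>s_a/r\},\qquad\bar\varphi_i=\mathbb E[\varphi_i\mid(\xi_a)_{a\in A_i}],\qquad v_i=\varphi_i-\bar\varphi_i.$$

Then $\|\bar\varphi_i\|\le1$ and $\|v_i\|\le2$. By Markov's inequality, each $a$ belongs to at most $rn$ of the sets $A_i$. The Efron–Stein inequality, applied coordinatewise and conditionally on $(\xi_a)_{a\in A_i}$, gives

$$\operatorname{avg}_i\mathbb E\|v_i\|^2\le\operatorname{avg}_i\sum_{a\notin A_i}c_{ia}^2\le\operatorname{avg}_i\sum_a\frac{c_{ia}s_a}r\le r. \tag{10}$$

We write $\bar\varphi_{ti}$ and $v_{ti}$ for these vectors in snapshot $t$.

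The next lemma is the central estimate. It charges information about the signs $\varepsilon$ in full, but discounts information about the frequency vector $W$ by the factor $r$.

**Lemma 5.** *Let $\mathsf U$ be uniform on $\{\pm1\}^m$, and let $\pi_0=\mathsf U\otimes\mathcal N(0,I_D)$. Let $\pi$ be a random probability measure on pairs $(\varepsilon,W)\in\{\pm1\}^m\times\mathbb R^D$, depending arbitrarily on $\mathcal T$, with first marginal $\pi^\varepsilon$. Suppose that*

$$\mathbb E\,\mathrm{KL}(\pi^\varepsilon\|\mathsf U)\le k_1,\qquad\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le k_2.$$

*Put $\gamma_t(x)=\int\varepsilon_te^{\imath\langle W,x\rangle}d\pi$. Then, for $0<\eta\le1$,*

$$\mathbb E\sum_t\operatorname{avg}_i\mathbf 1\{|\gamma_t(\bar\varphi_{ti})|>\eta\}\le C\,\frac{1+k_1+rk_2\log(em)}{\eta^2}.$$

*Proof.* **Step 1: one common point.** We first prove a form of the entropic level-one inequality (cf. [Impagliazzo et al., 2014]). For a unit vector $b\in\mathbb R^m$ and a standard normal $g$,

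$$\mathbb E_{\mathsf U}e^{\langle b,\varepsilon\rangle^2/4}=\mathbb E_g\mathbb E_{\mathsf U}e^{g\langle b,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

By (7), $\int\langle b,\varepsilon\rangle^2d\pi\le4\,\mathrm{KL}(\pi^\varepsilon\|\mathsf U)+2\log2$. For real $h$ with $|h|\le1$, the same bound therefore holds for

$$\sum_t\Big(\int\varepsilon_th\,d\pi\Big)^2=\sup_{\|b\|=1}\Big(\int\langle b,\varepsilon\rangle h\,d\pi\Big)^2.$$

Taking $h=\cos\langle W,x\rangle$ and $h=\sin\langle W,x\rangle$, we obtain, for every $x$,

$$\sum_t|\gamma_t(x)|^2\le8\,\mathrm{KL}(\pi^\varepsilon\|\mathsf U)+3. \tag{11}$$

**Step 2: sampling the mixture.** We follow the sampling argument of [Schapire et al., 1998]. Let $P=\lceil64\eta^{-2}\log(8m)\rceil$. For a list $\Theta=(\varepsilon^p,W^p)_{p\in[P]}$, define

$$\hat\gamma_t(x)=\frac1P\sum_p\varepsilon_t^pe^{\imath\langle W^p,x\rangle},\qquad\mathsf N(\Theta)=\sum_t\operatorname{avg}_i\mathbf 1\{|\hat\gamma_t(\bar\varphi_{ti})|>\eta/2\}.$$

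Let $\bar{\mathsf N}(\Theta)$ be the expectation of $\mathsf N(\Theta)$ over fresh training data, with $\Theta$ fixed. Hoeffding's inequality for the real and imaginary parts gives, for all $t$ and $x$,

$$\pi^{\otimes P}\big(|\hat\gamma_t(x)-\gamma_t(x)|>\eta/4\big)\le4e^{-P\eta^2/64}\le\frac1{2m}. \tag{12}$$

Consequently,

$$\sum_t\operatorname{avg}_i\mathbf 1\{|\gamma_t(\bar\varphi_{ti})|>\eta\}\le2\int\mathsf N\,d\pi^{\otimes P}. \tag{13}$$

The law of $\bar\varphi_{ti}$ does not depend on $t$. Thus, in $\bar{\mathsf N}$, all $m$ indicators of node $i$ may be evaluated at one common fresh point. By (11) and (12),

$$\mathbb E\int\bar{\mathsf N}\,d\pi^{\otimes P}\le\frac{16(8k_1+3)}{\eta^2}+\frac12. \tag{14}$$

**Step 3: returning to the training data.** For fixed $\Theta$, each latent variable enters at most $rn$ indicators of $\mathsf N(\Theta)$. An indicator $\iota$ satisfies $\mathbb Ee^{\iota}\le e^{2\mathbb E\iota}$. Applying (8) with $b=rn$ to the functions $e^{\iota/(rn)}$ yields

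$$\mathbb E\exp\big((\mathsf N(\Theta)-2\bar{\mathsf N}(\Theta))/r\big)\le1.$$

Integrate this over $\pi_0^{\otimes P}$. Applying (7) with $\pi^{\otimes P}$, and then Jensen's inequality, gives

$$\mathbb E\int(\mathsf N-2\bar{\mathsf N})\,d\pi^{\otimes P}\le rPk_2.$$

Together with (13) and (14), this proves the lemma. ∎

### 5.3 A Single Frequency

**Lemma 6.** *Let $\alpha_{ti}$ be arbitrary complex functions of $\mathcal T$ with $|\alpha_{ti}|\le1$, and let $\varepsilon\sim\mathsf U$ be independent of $\mathcal T$. For every $\omega\in\mathbb R$,*

$$\mathbb E\sup_{\|w\|\le1}\operatorname{Re}\sum_t\varepsilon_t\operatorname{avg}_i\alpha_{ti}e^{\imath\omega\langle w,\varphi_{ti}\rangle}\le C\sqrt m\,\big(1+|\omega|\sqrt{r\mathcal L}\big).$$

*Proof.* Let $w=w(\varepsilon,\mathcal T)$ be a measurable maximizer. We group the pairs $(t,i)$ by the size of $v_{ti}$.

Put $Q=\lceil\log_2(2/\sqrt r)\rceil$ and $\delta_q=2^q\sqrt r\le4$ for $0\le q\le Q$. Let $E_0=\{\|v\|\le\delta_0\}$ and $E_q=\{\delta_{q-1}<\|v\|\le\delta_q\}$. These sets cover all $v_{ti}$. By (10), the numbers $p_q=\operatorname{avg}_i\mathbb P(v_i\in E_q)$ satisfy $p_q\le4^{1-q}$ and $\sum_qp_q\delta_q^2\le5r$. Hence

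$$\sum_q\sqrt{p_q}\le4,\qquad\sum_q\sqrt{p_q}\,\delta_q\le\sqrt{5r(Q+1)}\le C\sqrt{r\mathcal L}. \tag{15}$$

Fix $q$. With fresh independent $g,g'\sim\mathcal N(0,I_D)$, form two noisy versions of $w$:

$$U=\omega\delta_qw+g,\qquad W=\omega w+g'.$$

The Gaussian characteristic function gives the exact identity

$$e^{\imath\omega\langle w,\varphi_{ti}\rangle}=\exp\Big(\frac{\|v_{ti}\|^2}{2\delta_q^2}+\frac{\|\bar\varphi_{ti}\|^2}2\Big)\,\mathbb E_{g,g'}\big[e^{\imath\langle U,v_{ti}\rangle/\delta_q}\,e^{\imath\langle W,\bar\varphi_{ti}\rangle}\big].$$

The prefactor depends only on $\mathcal T$, and it is at most $e$ when $v_{ti}\in E_q$.

Let $\pi$ be the conditional law of $(\varepsilon,W)$ given $(\mathcal T,U)$, and define $\gamma_t$ as in Lemma 5. The prefactor, $\alpha_{ti}$ and $e^{\imath\langle U,v_{ti}\rangle/\delta_q}$ are all fixed under this conditioning. The expected contribution of group $q$ is therefore at most

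$$e\,\mathbb E\sum_t\operatorname{avg}_i\mathbf 1\{v_{ti}\in E_q\}\,|\gamma_t(\bar\varphi_{ti})|. \tag{16}$$

Since $\varepsilon$ is uniform and independent of $\mathcal T$, the quantity $\mathbb E\,\mathrm{KL}(\pi^\varepsilon\|\mathsf U)$ is the conditional mutual information of $\varepsilon$ and $U$ given $\mathcal T$. It is at most

$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\omega\delta_qw,I)\,\|\,\mathcal N(0,I)\big)\le\omega^2\delta_q^2/2=:k_1.$$

Given $(\mathcal T,U,\varepsilon)$, the vector $W$ has law $\mathcal N(\omega w,I)$. By the chain rule, we may take $k_2=k_1+\omega^2/2\le9\omega^2$.

Lemma 5 thus gives the bound $T_q/\eta^2$, where $T_q=C(1+\omega^2\delta_q^2+r\omega^2\mathcal L)$. Since $|\gamma_t|\le1$, integrating over the level $\eta$ bounds (16) by

$$e\int_0^1\min\Big(mp_q,\frac{T_q}{\eta^2}\Big)d\eta\le2e\sqrt{mp_qT_q}.$$

Summing over $q$ and using (15) completes the proof. ∎

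### 5.4 Summing the Frequencies

*Proof of Proposition 1.* Take $\mu=\sqrt r$. Lemma 4 gives $\mathrm{Dev}(f_\mu)\le\sqrt{2r/m}$, so it remains to bound $\mathrm{Dev}(f-f_\mu)$.

For each $y$, the second derivative of $J_0(\cdot,y)$ is a nonnegative measure $\nu_y$ of mass at most $2$. Up to an affine function of $u$, we have $J_0(u,y)=\frac12\int(|u-s|-|s|)\,d\nu_y(s)$. We also have $|u|=\frac1\pi\int_{\mathbb R}(1-\cos\omega u)\,\omega^{-2}d\omega$. For a standard normal $g$ and $\tau\ge0$, these identities give

$$J_0(u,y)-\mathbb EJ_0(u+\tau g,y)=-\frac1{2\pi}\int_{\mathbb R}\frac{1-e^{-\tau^2\omega^2/2}}{\omega^2}\operatorname{Re}\Big[e^{\imath\omega u}\int e^{-\imath\omega s}d\nu_y(s)\Big]d\omega.$$

We apply this with $u=\langle w,\varphi_{ti}\rangle$ and $\tau=\mu\|\varphi_{ti}\|\le\mu$. The result is

$$(f-f_\mu)(w,\xi^t)=\int_{\mathbb R}\min(\mu^2,\omega^{-2})\operatorname{Re}\operatorname{avg}_i\alpha_{ti}(\omega)e^{\imath\omega\langle w,\varphi_{ti}\rangle}\,d\omega,$$

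where $|\alpha_{ti}(\omega)|\le1$ and $\alpha_{ti}(\omega)$ does not depend on $w$.

Symmetrize over the $m$ snapshots and move the supremum inside the integral. Let $\Omega=\sqrt m/\mu$. We use Lemma 6 for $|\omega|\le\Omega$ and the trivial bound $m$ otherwise. The required integrals are

$$\int_{\mathbb R}\min(\mu^2,\omega^{-2})\,d\omega=4\mu,\qquad\int_{|\omega|\le\Omega}|\omega|\min(\mu^2,\omega^{-2})\,d\omega=1+\log m.$$

We conclude that

$$\mathrm{Dev}(f-f_\mu)\le\frac C{\sqrt m}\Big(\mu+\sqrt{r\mathcal L}\,(1+\log m)\Big)+\frac4\Omega\le C\sqrt{\frac rm}\,\mathcal L^{3/2}.\qquad∎$$

## 6 A Swarm of Independent Robots

Give each robot $i$ a private state $\xi_i$, and each unordered pair of distinct robots a link variable $\xi_{ij}$. Let all these variables be independent. In addition to (2), we assume the following.

- The feature $x_i$ depends only on $\xi_i$.
- The entry $S_{ij}$ depends only on $\xi_i$, $\xi_j$ and, for $i\ne j$, on $\xi_{ij}$.
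- The labels depend on $(\xi_1,\dots,\xi_n)$, and $\sum_i\|y_i-y_i^{(a)}\|_{L^2}\le\kappa$ for every robot $a$.

This allows range-dependent links and random link failures within the envelope $\bar S$. It also allows centralized labels. For example, if $V_i\in[-1,1]$ is a velocity coordinate of robot $i$, the consensus action $y_i=\operatorname{avg}_jV_j-V_i$ satisfies the last condition with $\kappa=4$.

**Corollary 1.** *Under these assumptions, $\rho\le(7+\kappa)/\sqrt n$. For the losses in Theorem 1(b), and $n\ge\Lambda^2(7+\kappa)^2$,*

$$\mathcal E(\hat\Phi)\le CMB\sqrt{\Lambda(7+\kappa)}\;\frac{\log^{3/2}(emn)}{m^{1/2}\,n^{1/4}}.$$

*For the losses in Theorem 1(c), and all $n$,*

$$\mathcal E(\hat\Phi)\le\frac{B(M+\beta B)\Lambda(7+\kappa)}{\sqrt{mn}}.$$

*In both cases, $\lambda$ is chosen as in Theorem 1 with $r=\Lambda(7+\kappa)/\sqrt n$.*

*Proof.* Resampling robot $a$ gives $I_a(\mathcal X)\le2/n$ and $I_a(Y)\le\kappa/n$. It changes only row $a$ and column $a$ of $S$, so $I_a(S)\le4/n$.

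A link variable $\xi_{ij}$ affects only $S$, with influence at most $2(\bar S_{ij}+\bar S_{ji})/n$. The squares of these influences sum to at most $8n^{-2}\sum_{i,j}\bar S_{ij}^2\le8/n$. Hence $n\rho^2\le(6+\kappa)^2+8\le(7+\kappa)^2$, and Theorem 1 applies. ∎

## 7 Lower Bounds

The following bounds hold for all learners, including randomized ones and those that do not output a GNN. We take $L=1$, $\sigma=\sin$, $R_1=2$ and any fixed $K$, so that $B$ and $\Lambda$ are constants.

**Theorem 2.** *Let $m\ge1$, let $d$ divide $n$, and let the input dimension be $F=d$. In each case below, every learner $\hat\Phi$ satisfies the stated inequality on some distribution of the stated kind.*

**(i)** *For the absolute loss $J_0(u,y)=|u-y|$ and distributions with $\rho\le\sqrt2/d$,*

$$\mathcal E(\hat\Phi)\ge0.1/\sqrt{dm}.$$

**(ii)** *Let $n=d^2$. For a loss that depends on $n$ and satisfies the conditions of Theorem 1(b) with $M=1$, and for the swarms of Section 6 with $\kappa=\sqrt2$,*

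$$\mathcal E(\hat\Phi)\ge0.07\,m^{-1/2}n^{-1/4}.$$

**(iii)** *For a fixed loss that satisfies the conditions of Theorem 1(c), and distributions with $\rho\le\sqrt{2/d}$,*

$$\mathcal E(\hat\Phi)\ge0.005/\sqrt{dm}.$$

*For $d=n$, the distributions in (iii) are swarms as in Section 6, with $\kappa=\sqrt2$.*

Parts (i) and (iii) match the rates $\sqrt{\rho/m}$ and $\rho/\sqrt m$. Parts (ii) and (iii) match Corollary 1, up to its logarithmic factor.

*Proof.* Split the robots into $d$ equal blocks, and let $S$ average within each block. The features will be deterministic, so a learned predictor is just a vector $u\in\mathbb R^n$. Let $\chi$ denote clipping to $[-1,1]$, let $g$ be standard normal, and put $\delta=d^{-1/2}$.

For (i) and (ii), let $x_i$ be the $k$th standard basis vector when $i$ lies in block $k$. Consider the loss

$$J_\delta(u,y)=-\delta\,\chi(y/\delta)\,\chi(u/\delta)+(|u|-\delta)_+.$$

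Its successive slopes in $u$ are $-1$, $-\chi(y/\delta)$ and $1$. It is therefore convex in $u$ and $1$-Lipschitz in each argument. For $y=\pm\delta$, it equals $|u-y|-\delta$.

Draw independent uniform signs $\tau_1,\dots,\tau_d$. We shall choose labels, independent across blocks, with $\mathbb E[\chi(y_i/\delta)\mid\tau]=\tau_k\vartheta$ in block $k$, for some $0<\vartheta<1$. The risk at a node of that block is minimized at $u_i=\tau_k\delta$, where it equals $-\vartheta\delta$. It is nonnegative if $\tau_ku_i\le0$.

The minimizer is computed by the GNN whose only nonzero tap is $H_{10}=(\tau_k\arcsin\delta)_{k\in[d]}$. This tap has norm at most $\pi/2<R_1$. Averaged over $\tau$, the excess risk is thus at least $\vartheta\delta$ times the Bayes error for testing $\tau_k$.

**(i)** Let the robots of block $k$ share one label in $\{\pm\delta\}$, with mean $\tau_k\vartheta\delta$, where $\vartheta=1/(2\sqrt m)$. With one latent variable per block, $\rho^2\le d(\sqrt2\,\delta/d)^2=2/d^2$.

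The KL divergence between the two possible laws of a block's $m$ labels is

$$m\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le\frac{2m\vartheta^2}{1-\vartheta^2}\le\frac23.$$

By Pinsker's inequality, the Bayes error is at least $(1-3^{-1/2})/2>0.2$. The excess risk is at least $0.2\,\vartheta\delta=0.1/\sqrt{dm}$.

**(ii)** Give robot $i$ in block $k$ the private state $\xi_i\sim\mathcal N(\tau_k\delta/\sqrt m,1)$, and let $Y=S\xi$. Blocks have $d$ robots, so $\kappa=\sqrt2$ and $y_i/\delta\sim\mathcal N(\tau_k/\sqrt m,1)$.

On $[0,1]$, the derivative of $s\mapsto\mathbb E\chi(s+g)$ is $\mathbb P(|s+g|\le1)\in[0.47,1]$. Hence $\vartheta\ge0.47/\sqrt m$. The Bayes error is $\mathbb P(g>1)>0.158$. Since $\delta=n^{-1/4}$, the claim follows.

**(iii)** Give all robots the first standard basis vector as their feature, and take

$$J_0(u,y)=-\chi(y)u+(|u|-\tfrac12)_+^2.$$

The conditions of Theorem 1(c) hold with $\beta=2$ and $M=2B$. Draw one uniform sign $\tau$ and put $s=1/(2\sqrt{dm})$. Let each block share an independent label with law $\mathcal N(\tau s,1)$. Then $\rho=\sqrt{2/d}$ and $\vartheta:=\mathbb E\chi(s+g)\in[0.47s,s]$.

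The constant $\tau/2$ is computed by a GNN in the class and has risk $-\vartheta/2$. Any prediction $u_i$ has risk at least $-\vartheta/2-\vartheta^2/4$, and it has nonnegative risk if $\tau u_i\le0$. The Bayes error for $\tau$ is $\mathbb P(g>1/2)>0.3$. Since $\vartheta\le1/2$, the average excess risk is at least

$$0.15\,\vartheta-\vartheta^2/4\ge\vartheta/40\ge0.005/\sqrt{dm}.$$

In each case, some choice of the signs attains at least the average. ∎

## 8 Conclusions and Future Work

We gave generalization bounds for a convexification of all layers of a bounded GNN with an entire activation. For node-averaged convex losses, the worst-case rate is $\sqrt{\rho/m}$, up to logarithms, when the loss is Lipschitz in prediction and label. It is $\rho/\sqrt m$ when the derivative is Lipschitz. For independent robots with bounded label influence, a snapshot is thus worth about $\sqrt n$ independent examples in the first case and $n$ in the second.

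Our guarantees concern Algorithm 1, and we do not analyze the layer-wise procedure of [Cohen and Agmon, 2021]. As in [Zhang et al., 2016], the radius $B$ can grow very rapidly with depth. We do not know whether the logarithms in Theorem 1(b) are necessary. It also remains open whether the same rates hold for sparse graphs without a fixed envelope (2), or for snapshots taken along one closed-loop trajectory.

## References

[Barron, 1993] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

[Boucheron et al., 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

[Chatterjee, 2008] S. Chatterjee. A new method of normal approximation. *Annals of Probability*, 36(4), 2008.

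[Chen et al., 2026] J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.

[Ciliberto et al., 2019] C. Ciliberto, F. Bach, and A. Rudi. Localized structured prediction. In *NeurIPS*, 2019.

[Cohen and Agmon, 2021] S. Cohen and N. Agmon. Convexified graph neural networks for distributed control in robotic swarms. In *IJCAI*, 2021.

[Cohen et al., 2026] S. Cohen, N. Agmon, and U. Shaham. Convexified message-passing graph neural networks. In *AISTATS*, 2026. arXiv:2505.18289.

[Dagan et al., 2019] Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. In *COLT*, 2019.

[Du et al., 2019] S. S. Du, K. Hou, R. Salakhutdinov, B. Póczos, R. Wang, and K. Xu. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. In *NeurIPS*, 2019.

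[Finner, 1992] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

[Friedgut, 1998] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1), 1998.

[Impagliazzo et al., 2014] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1), 2014.

[Keriven and Viegas, 2026] N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

[Kuzborskij and Szepesvári, 2019] I. Kuzborskij and C. Szepesvári. Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931, 2019.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[London et al., 2016] B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *JMLR*, 17(221), 2016.

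[Schapire et al., 1998] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5), 1998.

[Shalev-Shwartz et al., 2010] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

[Wang et al., 2014] Y. Wang, J. Ramon, and Z.-C. Guo. Learning from networked examples. arXiv:1405.2600, 2014.

[Zhang et al., 2016] Y. Zhang, J. D. Lee, and M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In *ICML*, 2016.

[Zhang et al., 2017] Y. Zhang, P. Liang, and M. J. Wainwright. Convexified convolutional neural networks. In *ICML*, 2017.
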